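# What Does MFEA-II Learn? Limit Laws and Worst-Case Negative Transfer in Online Transfer Parameter Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An instrument is best checked on a case whose answer is known. The multifactorial evolutionary algorithm MFEA-II fits a product Gaussian model to each task's subpopulation and learns a matrix of random mating probabilities by maximum likelihood. The entries are commonly read as intertask similarities. In this paper, we ask what they are when the tasks are identical, and when the tasks have nothing to offer each other. For independent samples of size $n$ from one distribution with finite fourth moments, we determine the limit of the learning problem as $n\to\infty$. Identical populations that are uniform on a ball receive exactly zero transfer with probability tending to one. Identical correlated Gaussian populations in high dimension can receive any value in $[0,1)$. For two tasks sampled from arbitrary product Gaussians, the expected learned value is $O(n^{-1/2})$, uniformly in the dimension and in the distance between the tasks. Conversely, in the infinite-population model with half of the offspring selected, we construct $K$ concave tasks, each maximized on a segment, whose populations become disjoint and yet receive maximal transfer in every late generation. MFEA-II is then asymptotically slower than single-tasking by the factor $\log 2/\log(1+1/K)>0.69K$, the worst possible for any transfer schedule. Finally, we show that for identically distributed samples a leave-one-out likelihood gives full transfer with limiting probability at least $1-\binom K2e^{-D/30}$ in dimension $D$.**

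***Index Terms*—Evolutionary multitasking, mixture models, model misspecification, negative transfer, online similarity learning.**

## I. Introduction

Evolutionary multitasking solves several optimization problems at once and lets individuals of different tasks mate [1]. How often they should mate is its main design decision. In MFEA-II, Bali, Ong, Gupta, and Tan [2] leave this decision to the data. A simple probabilistic model is fitted to each subpopulation. A symmetric matrix RMP of random mating probabilities is then chosen so that mixtures of these models explain the subpopulations as well as possible.

Two properties are attributed to the learned matrix in [2]: it reflects the similarity of the tasks, and it suppresses negative transfer. The supporting theorem shows that the matrix minimizes a Kullback–Leibler (KL) divergence, but it does not say what the minimizer is. To our knowledge, the simplest instance of that question has not been posed. *What does MFEA-II learn when it is given the same task twice?*

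One might expect the answer to be full transfer. One might also expect it to be arbitrary, since all mixtures of identical distributions coincide. In general neither is right. The answer is governed by the way in which the fitted model is wrong, and the same mechanism can force transfer between incompatible tasks. Our contributions are as follows.

1) For $K$ large independent samples from one distribution with finite fourth moments, we find the limit of the learning problem (Theorem 1). For two tasks, the learned value converges in distribution to
$$2\left(1-\frac{|h|^2}{h^\top Jh}\right),\qquad h\sim\mathcal N(0,J),$$
clipped to $[0,1]$. Here $J$ is the covariance matrix of the model's sufficient statistics, and $J=I$ if the model is correct.

2) For two independent samples of size $n$ from product Gaussians, the learned value exceeds $\rho$ with probability at most $C/(n\rho^2)$ (Theorem 2). The constant is absolute. The bound therefore covers identical tasks, distant tasks, and dimensions far larger than $n$.

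3) In the infinite-population model of [2], with a uniform start and half of the offspring selected, the worst-case asymptotic slowdown of MFEA-II relative to single-tasking is exactly $\log2/\log(1+1/K)$ (Theorem 3). Online learning thus gives no worst-case improvement over fixing every mating probability at one. The extremal tasks are concave, have three variables, and attain their maxima on segments.

4) In the setting of Theorem 1, a leave-one-out likelihood returns full transfer with limiting probability at least $1-\binom K2e^{-D/30}$, whatever the common distribution (Theorem 4).

The rest of the paper is arranged as follows. Section II reviews related work, and Section III sets up the learning problem. Sections IV–VII prove the four results in order. Section VIII concludes.

## II. Background and Related Work

Rigorous work on evolutionary transfer includes convergence rates for multitask gradient methods and evolution strategies [3], complexity and no-free-lunch results [4], and runtime analyses on pseudo-Boolean and submodular problems [5], [6]. Xue *et al.* [7] give a general framework for similarity-based transfer that includes mixture weights. It takes a monotone relation between measured similarity and usefulness as its basis. In multitask Bayesian optimization, Hvarfner *et al.* [8] show that task correlations are hard to infer. None of these works determines the matrix that MFEA-II learns.

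The learning rule descends from stacked density estimation [9], which was brought into transfer optimization in [10]. It is already noted in [2] that a complex model may overfit and cancel transfer, and that cross-validation and added noise are the usual remedies. Univariate models are adopted there to avoid the problem. We show that cancellation occurs for these models too, and that it persists as $n\to\infty$.

The closest statistical work is that of Ren *et al.* [11] on multistudy stacking. In their example with two sample means and squared loss, reusing the data puts all weight on the target's own study, while cross-validation typically does not. The mixture likelihood considered here behaves differently, since its in-sample weights can be zero, maximal, or random.

Several of our ingredients are classical. The matrix $J-I$ underlies White's information matrix test [12], which Chesher [13] interpreted as a test for mixing. The trace correction in Section VII goes back to Stone [14]. Lemma 2 combines a density comparison of the kind in [15], the use of Gegenbauer eigenvalues as in [16], and the tensorization of maximal correlation [17].

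## III. Overview of the RMP Learning Problem

### A. Setting

There are $K\ge2$ tasks on a common $D$-dimensional space. We write $E_k$ for the average over the parents of task $k$. These are $n$ individuals, or a distribution $p^k$ if the population is infinite. The model $g^k$ is the maximum-likelihood product Gaussian, which has the same marginal means and variances as the parents.

For $k\ne j$, put $w_{kj}=w_{jk}=\mathrm{rmp}_{kj}/(2K)\in[0,1/(2K)]$, and let $W$ be the collection of these weights. For numbers, vectors, or functions $u_1,\dots,u_K$, write
$$u_{kj}=u_k-u_j,\qquad (Lu)_k=\sum_{j\ne k}w_{kj}u_{kj}.$$
Thus $L$ is the graph Laplacian of $W$. By symmetry,
$$\sum_k(Lu)_k=0,\qquad \sum_ku_k\cdot(Lu)_k=\sum_{k<j}w_{kj}|u_{kj}|^2.\tag{1}$$

The offspring model of task $k$ is $g^k-(Lg)_k$ [2, eq. (23)]. Let $\ell_{kj}=\log(g^j/g^k)$. Up to a positive factor and an additive constant, the objective [2, eq. (24)] is
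$$\Phi(W)=\sum_kE_k\log\Big(1+\sum_{j\ne k}w_{kj}(e^{\ell_{kj}}-1)\Big).\tag{2}$$
The *learned matrix* is any maximizer. We write $\mathrm{RMP}=\mathbf 0$ or $\mathrm{RMP}=\mathbf 1$ when all off-diagonal entries equal zero or one, respectively.

The function $\Phi$ is concave and $\Phi(\mathbf 0)=0$. If all its partial derivatives are negative at $\mathbf 0$, then $\mathbf 0$ is the unique maximizer. If all are positive at $\mathbf 1$, then $\mathbf 1$ is the unique maximizer.

### B. What Does the Likelihood Reward?

The models define a naive Bayes classifier $\pi_k=g^k/\sum_jg^j$, which guesses the task of an individual. Draw a task $\kappa$ uniformly, and then a parent $x$ of that task. The classifier is *calibrated* if the conditional law of $\kappa$ given $\pi(x)$ is $\pi(x)$.

*Proposition 1:* If the classifier is calibrated, the learned $\mathrm{rmp}_{kj}$ is zero for every pair with $\Pr(\pi_k(x)\ne\pi_j(x))>0$.

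*Proof:* By (1), $\pi-L\pi$ is a probability vector. Conditioning on $\pi(x)$ gives
$$\Phi(W)=K\,\mathbb E\log\frac{(\pi-L\pi)_\kappa}{\pi_\kappa}=-K\,\mathbb E\,\mathrm{KL}(\pi\,\|\,\pi-L\pi)\le0 .$$
A maximizer therefore satisfies $L\pi=0$ almost surely. The second identity in (1) gives the claim. ■

Hence overlap between distinct subpopulations does not by itself earn any transfer. The classifier must also misjudge its own accuracy.

### C. Nearby Subpopulations

The objective (2) is unchanged by affine maps of the individual variables. Fix a reference distribution $p$ with finite fourth moments and positive marginal variances, and let $z_1,\dots,z_D$ be the variables standardized under $p$. Define
$$T=\Big(z_1,\dots,z_D,\tfrac{z_1^2-1}{\sqrt2},\dots,\tfrac{z_D^2-1}{\sqrt2}\Big),\qquad J=\mathbb E_p[TT^\top].$$
The upper left $D\times D$ block of $J$ is the correlation matrix of $p$. In particular, $\operatorname{tr}J\ge D$ and $\operatorname{tr}J^2\ge D$.

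Product Gaussians have densities $g_\vartheta=e^{\vartheta\cdot T-A(\vartheta)}$ relative to the standard Gaussian, where $A(0)=0$, $\nabla A(0)=0$, and $\nabla^2A(0)=I$. The fit to data in which $T$ has mean $\mu$ solves $\nabla A(\vartheta)=\mu$. Near zero, the map $\mu\mapsto\vartheta$ is smooth, and its derivative at zero is $I$.

*Lemma 1:* Let $\varepsilon\to0$ along a sequence, and let $g^k=g_{\vartheta_k}$. Suppose that $u_k=\vartheta_k/\varepsilon$ and $v_k=E_kT/\varepsilon$ stay bounded, that $E_kTT^\top\to J$, and that $\varepsilon\sup|T|\to0$, where the supremum is over all parents. Then, uniformly in $W$,
$$\varepsilon^{-2}\frac{\partial\Phi}{\partial w_{kj}}=u_{kj}^\top Ju_{kj}-u_{kj}\cdot v_{kj}-u_{kj}^\top J\big((Lu)_k-(Lu)_j\big)+o(1).\tag{3}$$
At $\mathrm{RMP}=\mathbf 1$, the right-hand side is $\frac12u_{kj}^\top Ju_{kj}-u_{kj}\cdot v_{kj}+o(1)$.

*Proof:* We have $\ell_{kj}=-\varepsilon u_{kj}\cdot T+c_{kj}$ with a constant $c_{kj}=O(\varepsilon^2)$. Hence $\delta=\max_{k,j}\sup|\ell_{kj}|\to0$, and
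$$E_k[\ell_{kj}\ell_{kl}]=\varepsilon^2\big(u_{kj}^\top Ju_{kl}+o(1)\big).$$
The derivative of the $k$th summand of (2) is
$$E_k\frac{e^{\ell_{kj}}-1}{1+\sum_lw_{kl}(e^{\ell_{kl}}-1)}=E_k\Big[\ell_{kj}+\tfrac12\ell_{kj}^2-\ell_{kj}\sum_lw_{kl}\ell_{kl}\Big]+O\Big(\delta\sum_lE_k\ell_{kl}^2\Big).\tag{4}$$
The $j$th summand gives the same expression with $k$ and $j$ exchanged. The two linear terms add up to $(E_k-E_j)\ell_{kj}=-\varepsilon^2u_{kj}\cdot v_{kj}$, and (3) follows. At $\mathbf 1$, we have $(Lu)_k-(Lu)_j=u_{kj}/2$. ■

## IV. The Matrix Learned for Identical Tasks

In this section, the $K$ subpopulations are independent samples, each consisting of $n$ independent draws from the reference distribution $p$. We fix $K$ and $D$ and let $n\to\infty$. The event that a sample variance vanishes has probability tending to zero and is ignored. We write $[\,\cdot\,]_0^1$ for clipping to $[0,1]$.

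### A. The Limit Law

*Theorem 1:* Let $h_1,\dots,h_K$ be independent $\mathcal N(0,J)$ vectors, and let
$$\Psi(W)=\sum_{k<j}w_{kj}\,h_{kj}^\top(J-I)h_{kj}-\frac12\sum_k(Lh)_k^\top J(Lh)_k.\tag{5}$$
Then $n\Phi$ converges in distribution to $\Psi$, uniformly in $W$ and together with its gradient. If $\operatorname{rank}J\ge K-1$, then $\Psi$ almost surely has a unique maximizer $\mathrm{RMP}^*$, and the learned matrix converges to it in distribution. For $K=2$,
$$\mathrm{rmp}^*_{12}=\Big[2\Big(1-\frac{|h|^2}{h^\top Jh}\Big)\Big]_0^1,\qquad h\sim\mathcal N(0,J).\tag{6}$$

*Proof:* Take $\varepsilon=n^{-1/2}$. By the central limit theorem, $(v_k)_k$ converges in distribution to $(h_k)_k$. Since $\mathbb E_p|T|^2<\infty$, we also have $E_kTT^\top\to J$ and $\varepsilon\sup|T|\to0$ in probability. By Skorokhod's representation, we may realize the samples so that all these limits hold almost surely. Then $u_k=v_k+o(1)$, and the right-hand side of (3) converges to $\partial\Psi/\partial w_{kj}$. Integrating from $W=0$ gives uniform convergence of $n\Phi$. Consequently, every limit point of learned matrices maximizes $\Psi$.

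The $h_k$ lie in the range of $J$. The quadratic part of (5) therefore vanishes at real weights $W$ only if $\sum_jw_{kj}h_{kj}=0$ for all $k$. If $\operatorname{rank}J\ge K-1$, the $h_k$ are almost surely affinely independent, which forces $W=0$. Thus $\Psi$ is strictly concave.

For $K=2$, we have $\Psi=w\,h_{12}^\top(J-I)h_{12}-w^2h_{12}^\top Jh_{12}$ and $\mathrm{rmp}_{12}=4w$. Maximizing over $w$ gives (6). ■

The ratio $h^\top Jh/|h|^2$ compares the true variance of the classifier's log-odds with the variance predicted by the product model. Transfer begins when this ratio exceeds one, and it is maximal once the ratio reaches two.

*Corollary 1:* For every $K$, the learned matrix tends to $\mathbf 0$ in probability if and only if $J\preceq I$. If in addition $J$ has an eigenvalue in $(0,1)$, then $\Pr(\mathrm{RMP}=\mathbf 0)\to1$.

*Proof:* Suppose that $J\preceq I$. The linear part of (5) is then nonpositive. The $h_k$ are almost surely distinct, so (1) shows that $Lh\ne0$ for every admissible $W\ne0$. Thus $\mathbf 0$ is the unique maximizer of $\Psi$. If $J$ also has an eigenvalue in $(0,1)$, then $h_{kj}^\top(J-I)h_{kj}<0$ almost surely. All partial derivatives of $\Phi$ at $\mathbf 0$ are then eventually negative.

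If $J$ has an eigenvalue above one, then $h_{12}^\top(J-I)h_{12}>0$ with positive probability. On that event $\mathbf 0$ does not maximize $\Psi$, so the learned matrices stay away from $\mathbf 0$. ■

### B. High Dimension

The randomness in the limit disappears when no single direction dominates $J$.

*Corollary 2:* Fix $K$, and consider a sequence of distributions $p$ for which $\|J\|^2/\operatorname{tr}J^2\to0$, where $\|J\|$ is the operator norm. For all $k\ne j$,
$$\mathrm{rmp}^*_{kj}-\Big[2\Big(1-\frac{\operatorname{tr}J}{\operatorname{tr}J^2}\Big)\Big]_0^1\to0\quad\text{in probability}.\tag{7}$$

*Proof:* Put $b=\operatorname{tr}J^2$ and $c=1-\operatorname{tr}J/b$. Since $\|J\|\ge1$, both $b$ and $\operatorname{rank}J\ge b/\|J\|^2$ tend to infinity. The variables $h_k\cdot h_j$ and $h_k^\top Jh_j$ have variances at most $2b$ and $2\|J\|^2b$, which are $o(b^2)$. Their means are $\operatorname{tr}J$ and $b$ when $k=j$, and zero otherwise. Hence, uniformly in $W$,
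$$\Psi/b=c\operatorname{tr}L-\tfrac12\operatorname{tr}L^2+o_P(1).$$
The deterministic part is strongly concave, with a modulus that does not depend on $p$. It is invariant under permutations of the tasks, so its maximizer has all mating probabilities equal to some $\rho$. Its value there is $(K-1)(c\rho/2-\rho^2/8)$, which gives $\rho=[2c]_0^1$. ■

### C. Pedagogical Case Studies

*1) Copies of the sphere function:* In the infinite-population model, truncation selection from a uniform start keeps the parents of identical tasks uniform on a superlevel set. For a separable, strictly concave quadratic with an interior optimum, this set is eventually an axis-parallel ellipsoid. After standardization, it is the ball of radius $\sqrt{D+2}$. There, odd moments vanish and
$$\mathbb Ez_a^4=3\,\frac{D+2}{D+4},\qquad \mathbb Ez_a^2z_b^2=\frac{D+2}{D+4}\quad(a\ne b).$$
So $J$ is block diagonal. Its first block is $I$, and the eigenvalues of its second block belong to $\{\frac{D+2}{D+4},\frac2{D+4}\}$. By Corollary 1, the learned matrix is *exactly* $\mathbf 0$ with probability tending to one.

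*2) The effect of a rotation:* Let $p$ be Gaussian and consist of $D/2$ independent pairs of variables, each pair having unit variances and correlation $\varrho\in[0,1)$. The squares within a pair have correlation $\varrho^2$. Hence $\|J\|\le2$, $\operatorname{tr}J=2D$, and $\operatorname{tr}J^2=D(2+\varrho^2+\varrho^4)$. As $D\to\infty$, (7) gives the value
$$\frac{2(\varrho^2+\varrho^4)}{2+\varrho^2+\varrho^4},$$
which sweeps out $[0,1)$. Rotating each pair by $45^\circ$, in all tasks at once, makes the variables independent and sends the value to zero. The tasks are identical throughout.

## V. Does a Correct Model Ever Transfer?

Theorem 1 takes $n$ large compared with $D$, whereas practical runs often have $D>n$. When the model is correct, neither this restriction nor the equality of the tasks is needed.

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $K=2$, $D\ge1$, and $n\ge2$. Let the two subpopulations be independent samples of size $n$ from any two nondegenerate product Gaussians. Then
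$$\Pr(\mathrm{rmp}_{12}\ge\rho)\le\frac{C}{n\rho^2}\quad(0<\rho\le1),\qquad \mathbb E\,\mathrm{rmp}_{12}\le2\sqrt{C/n}.$$

The difficulty lies with nearby tasks. The curvature of $\Phi$ then tends to zero, and a direct variance bound is too weak. We exploit the fact that fitting the model removes the leading fluctuation exactly. In this section, $C$ and $c$ denote positive absolute constants whose values may change, and $\varphi$ is the standard normal density.

### A. Standardized Residuals

*Lemma 2:* Let $z^1,\dots,z^n\in\mathbb R^D$ be a sample of size $n\ge7$ from a product Gaussian, standardized by its own fitted model. These vectors are jointly independent of that model. Each has density $\nu^{\otimes D}$, where $\nu$ has mean zero and variance one, and
$$\nu\le(1+C/n)\varphi,\qquad|\nu(z)-\varphi(z)|\le C(1+z^4)\varphi(z)/n.\tag{8}$$
Moreover, for every square-integrable $F$,
$$\operatorname{Var}\Big(\frac1n\sum_iF(z^i)\Big)\le\frac3n\operatorname{Var}F(z^1).\tag{9}$$

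*Proof:* For each variable $a$, the vector $(z_a^i)_i$ is uniform on the sphere $\{\sum_iz_a^i=0,\ \sum_i(z_a^i)^2=n\}$. These vectors are independent of each other and of the sample means and variances. Put $m=n-1$. We may write $z_a^i=\sqrt m\,U_a\cdot e_i$, where $U_a$ is uniform on $S^{m-1}$ and the $e_i$ are unit vectors with mutual inner product $\tau=-1/m$. Hence
$$\nu(z)=\frac{1+O(1/m)}{\sqrt{2\pi}}\,(1-z^2/m)_+^{(m-3)/2}.$$

From $\log(1-x)\le-x-x^2/2$ and $m\ge6$, we obtain
$$\log(\nu/\varphi)\le\big(C+\tfrac32z^2-\tfrac18z^4\big)/m\le C/n.$$
For $z^2\le m/2$, the inequality $\log(1-x)\ge-x-x^2$ gives $\log(\nu/\varphi)\ge-C(1+z^4)/n$. For $z^2>m/2$, the lower bound on $\nu$ in (8) is trivial. This proves (8).

Let $Q_l$ be the orthonormal polynomials of $\nu$. For $i\ne j$, the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials [18] state that
$$\mathbb E[Q_l(z_a^i)\mid z_a^j]=\lambda_lQ_l(z_a^j),\qquad\lambda_l=\mathbb E\big(\tau+\mathrm i\sqrt{1-\tau^2}\,\xi\big)^l,$$
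where $\xi$ is one coordinate of a uniform point on $S^{m-2}$. Thus $\lambda_1=-1/m$. For $l\ge2$,
$$|\lambda_l|\le\tau^2+\frac{1-\tau^2}{m-1}=\frac{m+2}{m^2}\le\frac2m.$$
Expand $F$ in products of the $Q_l$. Every nonconstant product has an eigenvalue of modulus at most $2/m$, so $\operatorname{Cov}(F(z^i),F(z^j))\le(2/m)\operatorname{Var}F(z^1)$. Summing over $i$ and $j$ gives (9). ■

*Lemma 3:* Let $\ell(z)=\sum_a\ell_a(z_a)$, where $e^{\ell_a}\varphi$ is the density of $\mathcal N(b_a,s_a^2)$. Put $d_a=1-\int e^{\ell_a/2}\varphi$ and $H=\sum_ad_a$. There are absolute constants $n_0$, $C_1\ge1$, and $H_0\in(0,1]$ such that, for $n\ge n_0$ and under $\nu^{\otimes D}$,
$$\mathbb Ee^\ell\le e^{C_1H/n},\qquad\mathbb Ee^{\ell/2}\le e^{-H/2},\tag{10}$$
$$\mathbb E[\ell^4e^{4|\ell|}]\le CH^2\quad\text{if }H\le H_0.\tag{11}$$

*Proof:* We have
$$1-d_a=\Big(\frac{2s_a}{1+s_a^2}\Big)^{1/2}\exp\Big(-\frac{b_a^2}{4(1+s_a^2)}\Big).$$
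So there is an absolute $d_0\in(0,1)$ such that $d_a\le d_0$ implies $b_a^2+(s_a-1)^2\le Cd_a$ and
$$|\ell_a(z)|\le C\sqrt{d_a}\,(1+z^2)\le(1+z^2)/4,\qquad\Big|\int\ell_a\varphi\Big|\le Cd_a.\tag{12}$$
The last bound holds because $-\int\ell_a\varphi=\log s_a+(1+b_a^2)/(2s_a^2)-1/2$.

Let $\sigma\in\{1/2,1\}$. The densities $\nu$ and $\varphi$ give the same integral to every quadratic polynomial, and in particular to $\ell_a$. If $d_a\le d_0$, then (8) and (12) yield
$$\int e^{\sigma\ell_a}(\nu-\varphi)=\int(e^{\sigma\ell_a}-1-\sigma\ell_a)(\nu-\varphi)\le Cd_a/n.$$
If $d_a>d_0$, the first part of (8) bounds the left-hand side by $C/n\le Cd_a/(d_0n)$. In both cases $\int e^{\ell_a}\nu\le1+Cd_a/n$, and $\int e^{\ell_a/2}\nu\le1-d_a/2$ for large $n$. Taking products gives (10).

Now let $0<H\le d_0$ and $\sigma=\pm c/\sqrt H$, with $c$ small enough that $|\sigma\ell_a|\le(1+z^2)/4$ for every $a$. By (12) and $\nu\le2\varphi$,
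$$\int e^{\sigma\ell_a}\nu\le1+C(|\sigma|+\sigma^2)d_a.$$
Multiplying over $a$ gives $\mathbb Ee^{c|\ell|/\sqrt H}\le C$. If also $H\le c^2/64$, then $\ell^4e^{4|\ell|}\le CH^2e^{c|\ell|/\sqrt H}$ pointwise, and (11) follows. ■

### B. The Dimension-Free Bound

*Proof of Theorem 2:* Put $w=\rho/4$. By enlarging $C$, we may assume that $nw^2$, and hence also $nw$ and $n$, exceeds any prescribed absolute constant. Condition on the two fitted models, which almost surely differ. Let
$$\psi(\ell)=\frac{e^\ell-1}{1+w(e^\ell-1)}.$$
By concavity, $\mathrm{rmp}_{12}\ge\rho$ implies $\Phi'(w)=E_1\psi(\ell_{12})+E_2\psi(\ell_{21})\ge0$. By symmetry, it suffices to show that $Y=E_1\psi(\ell_{12})$ satisfies $\Pr(Y\ge0)\le C/(nw^2)$.

Standardize the variables by $g^1$. Then $\ell=\ell_{12}$ has the form in Lemma 3, with $H>0$, and $Y=\frac1n\sum_i\psi(\ell(z^i))$ with the $z^i$ as in Lemma 2. Put $r=e^\ell$ and $c_1=1/(12C_1)$.

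Suppose first that $H>c_1nw$. The event $Y\ge0$ requires $r(z^i)\ge1$ for some $i$. By (10) and Markov's inequality, its probability is at most $ne^{-c_1nw/2}\le C/(nw^2)$.

From now on, let $H\le c_1nw$. Define
$$V=\mathbb E\frac{(r-1)^2}{1+w(r-1)},\qquad B=1-\mathbb E\sqrt r,\qquad x=\mathbb Er-1.$$
Then $\mathbb EY=x-wV$ and $\mathbb E\psi(\ell)^2\le2V$. Since $1+w(r-1)\le(1+\sqrt r)^2$, we also have
$$V\ge\mathbb E(\sqrt r-1)^2=x+2B.$$
By (10), $B\ge\min(H,1)/3$. Further, $C_1H/n\le w/12$, and we may assume $nw\ge12C_1$. Thus
$$x\le2C_1H/n\le w\min(H,1)/6\le wB/2.$$
Combining these estimates gives
$$\mathbb EY\le(1-w/2)x-wB-wV/2\le-w(B+V)/2.\tag{13}$$

If $H\ge H_0$, then (9), (13), and Chebyshev's inequality give
$$\Pr(Y\ge0)\le\frac{24V}{nw^2(B+V)^2}\le\frac{72}{nw^2H_0}.$$

If $H<H_0$, observe that $\frac1n\sum_i\ell(z^i)$ is a constant. Indeed, $\ell$ is a sum of quadratics in single variables, and the first two sample moments of each variable are fixed. We may therefore apply (9) to $F=\psi(\ell)-\ell$. Since $|F|\le C\ell^2e^{2|\ell|}$, (11) gives $\operatorname{Var}Y\le CH^2/n$. By (13), $\mathbb EY\le-wH/6$. Chebyshev's inequality again gives $C/(nw^2)$.

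This proves the tail bound. Integrating it over $\rho$ bounds the mean. ■

The order $n^{-1/2}$ cannot be improved. Take $D=1$ and the populations $\mathcal N(0,1)$ and $\mathcal N(1,1)$. By the delta method, each of the two summands of $\sqrt n\,\Phi'(0)$ is asymptotically normal with mean zero, and they are asymptotically independent. Each has limiting variance
$$\operatorname{Var}\big(e^{Z-1/2}-Z-Z^2/2\big)=e-5/2>0,\qquad Z\sim\mathcal N(0,1).$$
Since $\sup|\Phi''|$ is bounded in probability, the learned value exceeds $c/\sqrt n$ with probability bounded away from zero.

## VI. Does Online Learning Prevent Negative Transfer?

We now let the learned matrix drive the search, using the infinite-population model of [2, Secs. III–V]. Each task maximizes a continuous $f_k$ on $[0,1]^D$ whose level sets $\{f_k=c\}$ have volume zero. All populations start uniform. In generation $t$, the offspring of task $k$ have density $q^k=p^k-(Lp)_k$, and the better half survive:
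$$p^k(x,t+1)=2q^k(x,t)\,\mathbb 1\{f_k(x)\ge\beta^k(t+1)\}.\tag{14}$$
The threshold $\beta^k(t+1)$ is determined by normalization, and $\beta^k(0)=\min f_k$. Progress is measured by the volume $V_k(t)$ of the set $\{f_k\ge\beta^k(t)\}$.

To cover noise incorporation as well, we let $g^k$ be fitted to the blend of $p^k$ and the uniform distribution with weights $1-\omega$ and $\omega$. The averages in (2) remain over $p^k$. The rule described in [2] is the case $\omega=0$.

### A. The Range of Possible Rates

The following bound uses the density growth argument of [2] and [19].

*Lemma 4:* For every sequence of RMP matrices, the thresholds increase and
$$2^{-t}\le V_k(t)\le(1+1/K)^{-t}.\tag{15}$$
Single-tasking attains the lower bound.

*Proof:* The weight of $p^k$ in $q^k$ is $\alpha_k=1-\sum_jw_{kj}\ge(K+1)/(2K)>1/2$. So $q^k$ gives mass more than $1/2$ to $\{f_k\ge\beta^k(t)\}$, and the threshold increases. By induction from (14), $p^k(\cdot,t)$ vanishes outside this set and lies between $(1+1/K)^t$ and $2^t$ on it. Integration gives (15). If $W=0$ throughout, the density equals $2^t$ on the set. ■

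In this model, no transfer schedule is slower than single-tasking by more than the asymptotic factor $\log2/\log(1+1/K)$. The learned schedule attains this factor.

### B. The Learned Matrix Attains the Worst Rate

*Theorem 3:* Let $K\ge2$ and $0\le\omega<1/3$. There are concave functions $f_1,\dots,f_K$ on $[0,1]^3$, each maximized on a segment, for which MFEA-II behaves as follows in the model (14).

1) For all large $t$, the $K$ populations have pairwise disjoint supports.
2) For all large $t$, the learned matrix is $\mathrm{RMP}=\mathbf 1$.
3) As $t\to\infty$, $V_k(t)=\Theta((1+1/K)^{-t})$ and $\max f_k-\beta^k(t)=\Theta((1+1/K)^{-t/2})$. Under single-tasking, the latter error is $\Theta(2^{-t/2})$.

*Proof:* Let $e=(1,1,1)$, and write $x=s(x)e+y(x)$ with $y(x)\perp e$. For small $\varepsilon>0$, choose distinct vectors $y_k\perp e$ with $|y_k|\le\varepsilon^2$, and put
$$I_k=\Big[\frac{\varepsilon k}{K+1},\ 1-\varepsilon+\frac{\varepsilon k}{K+1}\Big],\qquad S_k=\{se+y_k:s\in I_k\}.$$
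The segments $S_k$ are parallel and lie in the open cube.

*Step 1: The matrix learned on the segments.* Suppose that the $k$th population is uniform on $S_k$. Apply Lemma 1 with $p$ uniform on the main diagonal of the cube, so that $z_a=\sqrt{12}(x_a-1/2)$. The upper left block of $J$ is $ee^\top$. As $\varepsilon\to0$,
$$v_k\to\Big(\sqrt{12}\,\big(\tfrac k{K+1}-\tfrac12\big)e,\ -\sqrt2\,e\Big).$$
Hence $v_{kj}\to(\gamma_{kj}e,0)$ with $\gamma_{kj}\ne0$. The mean of $T$ under the uniform distribution on the cube is zero, so $u_k=(1-\omega)v_k+o(1)$. At $\mathrm{RMP}=\mathbf 1$, Lemma 1 gives
$$\varepsilon^{-2}\frac{\partial\Phi}{\partial w_{kj}}\to\tfrac92(1-\omega)^2\gamma_{kj}^2-3(1-\omega)\gamma_{kj}^2=\tfrac32(1-\omega)(1-3\omega)\gamma_{kj}^2>0.$$
Fix $\varepsilon$ so small that all these derivatives are positive.

On the cube, the fitted parameters depend continuously on the populations in the weak topology, as long as the variances are positive. The same then holds for the derivatives of $\Phi$. Thus $\mathbf 1$ is the unique learned matrix whenever each population is weakly close enough to the uniform distribution on its segment.

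*Step 2: The tasks.* Let $Z_k(R)=\{x\in[0,1]^3:|y(x)-y_k|\le R\}$. Choose $R_0>0$ so that the tubes $Z_k(R_0)$ are disjoint. Then choose $t_0$, and afterward $\eta>0$, so that for every $k$,
$$(1+1/K)^{-t_0}<\operatorname{vol}Z_k(R_0),\qquad\operatorname{vol}Z_k(\eta)<2^{-t_0}.\tag{16}$$
Define
$$f_k(x)=-\max\big\{|y(x)-y_k|,\ \eta\operatorname{dist}(s(x),I_k)\big\}.$$
This function is concave, its level sets have volume zero, and it attains its maximum $0$ exactly on $S_k$. The set $\{f_k\ge-R\}$ is always contained in $Z_k(R)$, and it equals $Z_k(R)$ when $R\ge\eta$.

*Step 3: The dynamics.* Put $R_k(t)=-\beta^k(t)$. By (15) and (16), $R_k(t)>\eta$ for all $t\le t_0$, and $R_k(t_0)<R_0$. Up to time $t_0$, selection therefore depends only on $y(x)$. It follows that each $p^k(x,t_0)$ is a function of $y(x)$ on the cube, whichever matrices were learned on the way. From time $t_0$ onward the supports are disjoint, which proves 1).

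For $t\ge t_0$, no offspring from another task survives selection, so (14) gives
$$p^k(x,t)=p^k(x,t_0)\,\mathbb 1\{f_k(x)\ge-R_k(t)\}\prod_{t'=t_0}^{t-1}2\alpha_k(t').\tag{17}$$
By (15), $R_k(t)\to0$. For large $t$, the support is a cylinder around $S_k$ that lies inside the cube. By (17), $s(x)$ is then uniform on the $R_k(t)/\eta$-neighborhood of $I_k$, while $|y(x)-y_k|\le R_k(t)$. So $p^k(\cdot,t)$ converges weakly to the uniform distribution on $S_k$, and Step 1 proves 2).

Consequently, $2\alpha_k(t)=1+1/K$ for all large $t$. Since $p^k(\cdot,t_0)$ lies between $1$ and $2^{t_0}$ on its support, (17) gives $V_k(t)=\Theta((1+1/K)^{-t})$. The cylinder of radius $R$ has volume $\Theta(R^2)$. This gives the stated error, and also the single-tasking error, for which $V_k(t)=2^{-t}$. ■

As the required accuracy increases, the ratio of the numbers of generations tends to $\log2/\log(1+1/K)$. This is about $1.71$ for two tasks and $4.50$ for six.

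There is no conflict with [2, Th. 3], which concerns the divergence between $p^k$ and a mixture of the *models*. The offspring are drawn from a mixture of the *populations*. In our example, mixing the models improves their fit, while every transferred individual is eventually wasted.

## VII. Transfer Parameter Estimation via Leave-One-Out Likelihood

We return to the setting of Section IV. In the term of (2) that belongs to the $i$th parent of task $k$, replace $g^k$ by the model $g^{k,-i}$ fitted without that parent. The models of the other tasks are unchanged. This is the usual cross-validation of stacking [9], and it yields a concave objective $\Phi_{\rm loo}$.

*Theorem 4:* Under the sampling assumptions of Section IV, $n\Phi_{\rm loo}$ converges, in the sense of Theorem 1, to
$$\Psi(W)+2\operatorname{tr}J\sum_{k<j}w_{kj}.$$
For every $p$ with finite fourth moments and positive marginal variances, the maximizer of $\Phi_{\rm loo}$ satisfies
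$$\liminf_{n\to\infty}\Pr(\mathrm{RMP}=\mathbf 1)\ge1-\binom K2e^{-D/30}.$$

*Proof:* We use the almost sure representation from the proof of Theorem 1. Fix $k$, let $\mu=E_kT$, and let $T_i$ be the value of $T$ at the $i$th parent $x_i$. Deleting this parent changes $\mu$ by $-(T_i-\mu)/(n-1)$, which is uniformly small. Each $\ell_{kj}(x_i)$ increases by
$$\Delta_i=\log\frac{g^k(x_i)}{g^{k,-i}(x_i)}=(\vartheta_k-\vartheta_{k,-i})\cdot(T_i-\mu)+\mathrm{KL}(g^k\|g^{k,-i}).$$
The divergence is $O(|T_i-\mu|^2/n^2)$, and the fitting map has derivative $I$ at zero. Hence, uniformly in $i$,
$$\Delta_i=(1+o(1))\,|T_i-\mu|^2/n.$$
It follows that $\max_i\Delta_i\to0$ and $nE_k\Delta\to\operatorname{tr}J$.

In (4), the linear term therefore gains $(\operatorname{tr}J+o(1))/n$. All other new terms are $O((\delta+\max_i\Delta_i)E_k\Delta)=o(1/n)$. Each $w_{kj}$ occurs in two summands of (2), which proves the first claim.

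Let $\lambda_1,\dots,\lambda_{2D}$ be the eigenvalues of $J$. Since $h_{kj}\sim\mathcal N(0,2J)$, the limiting partial derivative at $\mathbf 1$ is
$$\tfrac12h_{kj}^\top Jh_{kj}-|h_{kj}|^2+2\operatorname{tr}J=2\operatorname{tr}J-\sum_i(2\lambda_i-\lambda_i^2)\zeta_i^2,$$
where the $\zeta_i$ are independent standard normals. Put $a_i=(2\lambda_i-\lambda_i^2)_+$. Then $a_i\le1$ and $a_i\le\lambda_i+1/4$, so
$$\sum_ia_i\le\operatorname{tr}J+D/2\le\tfrac32\operatorname{tr}J.$$
By convexity, $\mathbb Ee^{a\zeta^2/8}=(1-a/4)^{-1/2}\le(4/3)^{a/2}$ for $a\in[0,1]$. Markov's inequality gives
$$\Pr\Big(\sum_ia_i\zeta_i^2\ge2\operatorname{tr}J\Big)\le\exp\Big(-\big(\tfrac14-\tfrac34\log\tfrac43\big)\operatorname{tr}J\Big)\le e^{-D/30}.$$
By a union bound, all limiting derivatives at $\mathbf 1$ are positive outside an event of probability at most $\binom K2e^{-D/30}$. When they are positive, $\mathbf 1$ is eventually the unique maximizer. ■

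For copies of the sphere function in high dimension, leaving out one point thus changes the learned matrix from $\mathbf 0$ to $\mathbf 1$ with high limiting probability. Cross-validation does not affect Theorem 3, where there is no sampling error to correct.

## VIII. Conclusion

In this paper, we determined what the transfer parameter estimator of MFEA-II returns in the two cases where a similarity measure has an evident right answer.

1) For identically distributed subpopulations, its limit is set by the misspecification matrix $J$. For two tasks with correct models, it is of order at most $n^{-1/2}$ in every dimension. A leave-one-out likelihood restores full transfer between identical tasks with high probability, when $D$ is large and $n\to\infty$.
2) For tasks with disjoint populations, it can prescribe maximal transfer indefinitely. In the infinite-population model, it attains the worst convergence rate of any transfer schedule.

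These results concern two idealizations, namely independent sampling of the parents and the mixture dynamics (14). They do not model the dependence created by crossover or elitism, and Theorems 1, 2, and 4 assume that no noise is added to the data. They therefore neither reproduce nor dispute the benchmark results of [2]. They do show that a learned mating probability cannot, without further evidence, be read as a similarity between tasks.

Two problems remain open. One is to find the learned matrix for correlated populations when $D$ and $n$ are comparable. The other is to design an equally cheap estimator that provably behaves correctly in both of the cases above.
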